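# Balanced Task Replication with Arbitrary Service Times and Poisson Meetings: A Sharp Factor-Two Threshold and Implications on Road Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—In vehicular cloud computing, a roadside unit hands replicas of its tasks to passing vehicles. The balanced-task-assignment (BETA) policy of Jiang, Zhou, Guo and Niu gives each vehicle an unfinished task with the fewest replicas. Their optimality theorem needs exponential service times, and they left general service times open. We assume that vehicle meetings are Poisson, that the tasks are present at time zero and indistinguishable in advance, and that service times are hidden and independent of the meeting times. The service times may be heavy-tailed, infinite or correlated. For every $c>2$, we prove that the violation probability of BETA at deadline $cD$ is at most a constant times that of any policy at deadline $D$, even a policy that knows the distribution. The constant depends only on $c$, so the bound holds for every system size and reliability level. For $c<2$ no such constant exists, as shown by an example with correlated replicas. At $c=11$ the constant can be taken to be $4$. A priority version of BETA has a similar guarantee for non-identical deadlines. Finally, when service times scale inversely with speed, slightly more than doubling the vehicle speed gives BETA such a guarantee at the original deadline, whereas no fixed increase in vehicle density does.

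**Index Terms**—Vehicular networks, task replication, hard deadline, general service times, instance optimality.

## I. Introduction

Moving vehicles carry computing resources that a roadside unit (RSU) can borrow. In an encounter-based vehicular cloud computing (eVCC) system, the RSU offloads a task when a vehicle passes and receives the output after an uncertain delay. Replication protects against long delays. Its cost is that a vehicle may be spent on a task whose output is already on its way.

Jiang, Zhou, Guo and Niu [1] formulated this problem and proposed the BETA policy. Their optimality theorem relies on memory-less service, under which replica counts describe the state of the system. They asked what to do for other service times and for non-identical deadlines, and conjectured that BETA can be extended through a utility function. With general service times, an optimal policy may depend on the age of every outstanding replica and on fine details of a distribution that the RSU seldom knows. BETA uses none of this information. The question is how much it loses, particularly when violations must be very rare.

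Earlier optimality results for replication restrict the service distribution. Even spreading is optimal for geometric service times [2], and the results of [3]–[5] concern new-better-than-used or new-worse-than-used distributions. Wang, Joshi and Wornell [6] optimize replica launch times for a known distribution and give a heuristic for multiple tasks. Sun, Zhou and Niu [7] optimize the replication degree in a vehicular model with exponential servers. Fujimoto and Hagihara [8] analyze round-robin replication under unpredictable processor speeds, but bound consumed processor cycles rather than violation probabilities. In the related problem of restarting a randomized computation, not knowing the distribution costs a logarithmic factor in time [9].

Several ideas used here come from the analysis of algorithms. Granting the uninformed policy more speed is due to Kalyanasundaram and Pruhs [10]. Comparing algorithms on every randomly ordered input follows Afshani, Barbay and Chan [11]; see [12] for a recent result of this kind in scheduling with testing. The closest classical result is that round robin is 2-competitive for total completion time on one machine [13]. There, however, completions are observed without delay, and the objective is a sum rather than a tail probability. Our analysis of BETA adapts Graham's division of time into work and waiting [14].

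We obtain the following results for Poisson meetings and tasks that are indistinguishable in advance.

- For every $c>2$, BETA at deadline $cD$ matches the violation probability of every policy at deadline $D$, up to a factor depending only on $c$. This holds for each fixed collection of service times, and for single tasks as well as for the whole batch.
- The threshold $2$ is sharp when replicas of a task may be correlated. More generally, if BETA is given $\beta\ge1$ times the vehicle flow, the threshold is $1+1/\beta$.
- We give explicit constants, an extension to non-identical deadlines, and the resulting tradeoff between vehicle speed and density.

Section II describes the model, and Section III introduces the timetables on which the proofs rest. Section IV contains the main theorems. Section V gives explicit bounds, Section VI discusses road traffic, and Section VII concludes. The longer proofs are in the appendices.

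We write $x^+=\max\{x,0\}$, $\mathbf 1(\cdot)$ for an indicator, and $\mathrm{Poi}(\mu)$ for a Poisson variable with mean $\mu$.

## II. System Model and Problem Formulations

The RSU holds $N$ labelled tasks at time zero. We make two assumptions.

1. *Poisson meetings.* Vehicles meet the RSU according to a Poisson process of rate $\lambda$. Each can take one replica, which is never recalled.
2. *Indistinguishable tasks.* An *instance* is a list of $N$ *profiles* $(x_{j,1},x_{j,2},\dots)$, $1\le j\le N$, with entries in $(0,\infty]$. The profiles are assigned to the labels by a uniformly random permutation, independent of the meetings.

The entry $x_{j,k}$ is the time from offloading the $k$-th replica to receiving its output. If the replicas of the task with profile $j$ are offloaded at times $t_1<t_2<\cdots$, it finishes at

$$C_j=\min_k\,(t_k+x_{j,k}).$$

A policy $\pi$ may know the instance, the deadline and all meeting times in advance. It may randomize and leave vehicles unused. About the permutation, it observes only which tasks have finished, and when, and which profiles they had.

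For a nonempty set $S$ of profiles, let $C_S=\max_{j\in S}C_j$. The deadline violation probability of [1], and the probability that some task is late, are

$$p^\pi(D)=\frac1N\sum_{j=1}^N\Pr\{C^\pi_j>D\},\qquad q^\pi(D)=\Pr\{\max_jC^\pi_j>D\}.$$

**Definition 1.** The BETA policy [1] gives each vehicle an unfinished task that has received the fewest replicas. Ties may be resolved in any way. The superscript $\mathrm B,\beta$ denotes BETA with meeting rate $\beta\lambda$, and we omit $\beta$ when it equals $1$.

**Remark 1.** Suppose that the service times are random, independent of the meetings, and have a joint law that is unchanged by relabelling the tasks. Shuffling the tasks shows that the system is a mixture of instances, so our upper bounds apply to it by averaging. This covers i.i.d. service times of any distribution, lost outputs, hidden task sizes and a random traffic state shared by all vehicles. The bounds may likewise be averaged over a random $\lambda$. The model excludes service times that depend on the offloading instant or on visible attributes of a vehicle.

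## III. Timetable-Based Approach

We compare both BETA and its competitor with a deterministic *timetable* $0=\tau_0<\tau_1<\cdots$. In *round* $k$, every unfinished task receives its $k$-th replica at time $\tau_k$. Define

$$e_j=\min_{k\ge1}(\tau_k+x_{j,k}),\qquad U(y)=|\{j:e_j>y\}|.$$

The function $U$ is nonincreasing and right-continuous. Since service times are positive, its values on $[0,\tau_k]$ are determined by the rounds before $k$. Given a slot length $a>0$, we can therefore define two timetables recursively:

$$\text{I:}\quad \tau_k=\min_{y\ge\tau_{k-1}}\{y+aU(y)\},$$

$$\text{II:}\quad \tau_k=\min\{y\ge\tau_{k-1}:aU(y)\le y-\tau_{k-1}\}.$$

On the right, $U$ is computed from the earlier rounds. The recursion stops if $U(\tau_k)=0$, and otherwise $\tau_k\ge\tau_{k-1}+a$. Timetable I satisfies

$$\tau_k-y\le aU(y)\qquad(\tau_{k-1}\le y\le\tau_k),\tag{1}$$

with equality at some point $y_k$. Timetable II satisfies

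$$aU(\tau_k)\le\tau_k-\tau_{k-1},\qquad y-\tau_{k-1}<aU(y)\quad(\tau_{k-1}\le y<\tau_k).\tag{2}$$

The first lemma says that BETA follows these timetables without knowing them.

**Lemma 1.** Run BETA with meeting rate $\nu$, and fix a timetable and $H>0$. All profiles with $e_j\le H$ finish by time $H+Y$, where $Y\ge0$ satisfies the following.

1. For timetable I with $a=\alpha/\nu$, let $w\in(0,1)$ satisfy $w\alpha>-\ln(1-w)$. Then $\Pr\{\nu Y>y\}\le Be^{-wy}$ for all real $y$, where $B$ depends only on $(\alpha,w)$.
2. For timetable II, $Y$ is a sum of a deterministic number, at most $H/a$, of independent exponential variables of rate $\nu$.

*Proof:* See Appendix A. ∎

The second lemma is the main step. It says that no policy can reliably gain much more than $a$ per vehicle on timetable I.

**Lemma 2.** Let $R\ge5$ be an integer. Replace the Poisson process by any fixed set of at most $m$ meeting times in $[0,D]$. Suppose that

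$$a\le H/R^9,\qquad D+am\le(1-4/R)H.$$

If $e_j>H$ in timetable I, then every policy has

$$\Pr\{C_j>D\}\ge\delta_R:=\frac1{R\,(R^4)!}.$$

*Proof:* See Appendix B. ∎

## IV. Near-Optimality of the Balanced-Task-Assignment Policy

**Theorem 1.** Let $\beta>0$ and $c>1+1/\beta$. There is a finite $K=K(c,\beta)$ such that, in the model of Section II, for every instance, all $\lambda,D>0$, every nonempty $S$ and every policy $\pi$,

$$\Pr\{C_S^{\mathrm B,\beta}>cD\}\le K\Pr\{C^\pi_S>D\}.\tag{3}$$

In particular, for equal vehicle flows and any $c>2$,

$$p^{\mathrm B}(cD)\le K\,p^\pi(D),\qquad q^{\mathrm B}(cD)\le K\,q^\pi(D).$$

*Proof:* See Appendix C. ∎

**Remark 2.** The competitor in (3) may be designed for one instance, one deadline and one set $S$. BETA satisfies all these comparisons at once. In particular, along any sequence of systems in which the optimal violation probability at $D$ vanishes, that of BETA at $cD$ vanishes at least as fast, up to the factor $K$.

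**Theorem 2.** Let $\beta\ge1$ and $0<c<1+1/\beta$. There are an integer $J$ and a sequence of systems with $N\to\infty$ with the following properties.

1. Tasks have i.i.d. hidden types. Given the types, all service times are independent, with a law determined by the type of their task.
2. Some policy achieves $q^\pi(D)\le N^{-1/2}$ at meeting rate $\lambda$.
3. With probability tending to one, BETA at rate $\beta\lambda$ leaves at least $N/(2(\ln N)^J)$ tasks unfinished at time $cD$, however ties are resolved.

Consequently, no finite $K$ bounds the ratio of violation probabilities, for either $p$ or $q$.

*Proof:* See Appendix D. ∎

**Remark 3.** A competitor spends at most $D$ offloading replicas and at most $D$ waiting for outputs. By staggering groups of tasks, it can do both at the same time. BETA advances all tasks together and may incur the two costs in succession. This is the source of the factor $2$.

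## V. Performance Analysis for the BETA Policy

The constant given by the proof of Theorem 1 is very large near the threshold. Small constants are available for a longer deadline, or for a large system if an additive error is allowed.

**Theorem 3.** In the model of Section II, the following hold for every instance, all $\lambda,D>0$ and every policy $\pi$.

1. For every nonempty $S$,
$$\Pr\{C^{\mathrm B}_S>11D\}\le4\Pr\{C^\pi_S>D\}.$$
2. For every $c>2$,
$$p^{\mathrm B}(cD)\le\frac{c-1}{c-2}\,p^\pi(D)+\varepsilon_N(c),$$
where $\varepsilon_N(c)$ depends only on $N$ and $c$, and tends to zero as $N\to\infty$.

*Proof:* See Appendix E. ∎

Now let the task with label $n$ have its own known deadline $D_n>0$. Write $T_n$ for its finishing time, $r_n$ for its current replica count, and $b_n=\lceil\log_2D_n\rceil$. At a meeting at time $t$, *priority BETA* with parameter $c$ considers the unfinished tasks with $t\le c\,2^{b_n+1}$. It offloads one whose pair $(b_n,r_n)$ is lexicographically smallest.

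**Corollary 1.** *(Non-identical deadlines)* Let $c>2$ and let $K$ satisfy (3) with $\beta=1$; for example, $c=11$ and $K=4$. For every policy $\pi$, priority BETA satisfies

$$\sum_n\Pr\{T_n>4cD_n\}\le K\sum_n\Pr\{T^\pi_n>D_n\}.$$

*Proof:* See Appendix F. ∎

**Remark 4.** This gives an approximate form of the extension conjectured in [1]. The priority involves only deadlines and replica counts, and does not involve the service distribution.

## VI. Implications on Road Traffic: Speed versus Density

Let $L$ be the vehicle density and $V$ the speed. As in [1], take $\lambda=LV$ and let service times be proportional to $1/V$. We treat density and speed as separate resources.

**Corollary 2.** Run BETA at density $\beta L$ and speed $sV$, and its competitor at density $L$ and speed $V$, with the same deadline. If

$$\beta(s-1)>1,$$

then $p$ and $q$ under BETA are at most $K(s,\beta)$ times their values under the competitor. If $\beta\ge1$ and $\beta(s-1)<1$, no constant has this property for all systems.

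*Proof:* BETA sees meeting rate $\beta s\lambda$ and service times $x_{j,k}/s$. Multiplying all times by $s$ gives rate $\beta\lambda$, the original service times and deadline $sD$. Apply Theorems 1 and 2. ∎

**Remark 5.** Any gain in speed suffices if the density is high enough, while no fixed gain in density suffices alone. This is a worst-case counterpart of the finding in [1] that mobility is especially valuable to eVCC systems.

## VII. Conclusions

With Poisson meetings and indistinguishable tasks, BETA needs no knowledge of the service times to match any policy up to a constant factor in violation probability, provided that its deadline is multiplied by a fixed factor above two. The threshold is sharp over all instances.

We do not settle the boundary case $c=2$. The systems in Theorem 2 have replicas correlated through a hidden type, so the best threshold for fully i.i.d. service times may be below $2$. We also do not claim that the constants in Theorem 3 or Corollary 1 are best possible.

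## Appendix A: Proof of Lemma 1

Call round $k$ *complete* under BETA when every unfinished task has at least $k$ replicas. We use two consequences of Definition 1.

- If round $k$ is complete at time $t$, then $C_j\le t+x_{j,k}$ for every $j$.
- If round $k$ is complete and at most $v$ tasks are unfinished, then round $k+1$ is complete after $v$ further meetings.

If $e_j\le H$, the round attaining $e_j$ has $\tau_k<H$ and $U(\tau_k)\ge1$. The rounds with these two properties form a finite initial segment. Divide it into consecutive blocks as follows. Block $b$ has a start $z_b$, no earlier than the preceding round, and a size $v_b=U(z_b)\ge1$. Its rounds are at times $z_b+ia'v_b$, for $1\le i\le n_b$.

For timetable I, take $a'=a$ and let the blocks be the maximal runs of rounds with equal $U(y_k)$. The start is the point $y_k$ of the first round in the run. For a later round in the run, $y_{k-1}\le\tau_{k-1}\le y_k$ gives $U(\tau_{k-1})=v_b$, and hence $\tau_k=\tau_{k-1}+av_b$. The sizes $v_b$ are distinct.

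For timetable II, take $a'=0$ and let each round $k$ be a block with start $\tau_k$.

Recursively, put $s_b=z_b+Y_1+\dots+Y_{b-1}$, let $\Gamma^b_n$ be the time from $s_b$ to the $n$-th later meeting, and put

$$Y_b=\max_{1\le i\le n_b}\big(\Gamma^b_{iv_b}-ia'v_b\big)^+.$$

We claim that each round $k$ of block $b$ is complete by $\tau_k+Y_1+\dots+Y_b$. Assume this for earlier blocks. At time $s_b$ their rounds are complete, and by the first consequence above, every profile with $e_j\le z_b$ has finished. At most $v_b$ tasks remain. The $i$-th round of block $b$ is therefore complete by $s_b+\Gamma^b_{iv_b}$, which proves the claim. Thus $Y=\sum_bY_b$ has the required finishing property.

The meetings that determine $Y_b$ occur by time $s_{b+1}$. Hence the $s_b$ are stopping times, and the $Y_b$ are independent by the strong Markov property. For timetable II, (2) gives $\sum_bv_b\le H/a$, proving part 2.

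For part 1, choose $u\in(w,1)$ with $\rho=e^{-u\alpha}/(1-u)<1$. The sequence $\exp\{u\nu(\Gamma^b_n-na)\}$ is a nonnegative supermartingale with mean $\rho^n$. Its maximal inequality, applied from $n=v_b$, gives

$$\Pr\{\nu Y_b>y\}\le\rho^{v_b}e^{-uy}\qquad(y\ge0).$$

Because the sizes are distinct,

$$\mathbb E e^{w\nu Y}\le\prod_{v\ge1}\Big(1+\frac{w\rho^v}{u-w}\Big)=:B<\infty.$$

Markov's inequality completes the proof. ∎

## Appendix B: Proof of Lemma 2

We first measure how far a policy moves each task ahead of a timetable. We then show that it cannot reliably concentrate this gain on a given profile. The construction up to Lemma 3 applies to either timetable.

Fix the meeting times and the internal randomness of the policy, and ignore meetings after $D$. Let $H>D$, and give index $1$ to the profile under study, so that $e_1>H$. Put $d_j=\min\{e_j,H\}$ and index the other profiles so that

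$$H=d_1\ge d_2\ge\dots\ge d_N.$$

Let $k^*$ be the first round with $\tau_k\ge H$, and reset $\tau_k=H$ for all $k\ge k^*$, keeping $U$ unchanged. Then $\tau_k+x_{j,k}\ge d_j$ for all $j,k$, and (1) still holds for timetable I. The lengths $\Delta_k=\tau_k-\tau_{k-1}$, for $k\le k^*$, sum to $H$.

**Levels.** Each task has a level, which starts at zero and rises at unit speed. When its $k$-th replica is offloaded, the level *jumps* to $\tau_k$ if it is lower. Such a jump lies within $[\tau_{k-1},\tau_k]$ and uses one vehicle. The task with profile $j$ cannot finish before its level reaches $d_j$, because its level at time $t_k+x_{j,k}$ is at least $\tau_k+x_{j,k}$.

Let $g_j(z)$ be the length of the part of $[0,z]$ that profile $j$ covers by jumps. It reaches level $z$ at time $z-g_j(z)$. Therefore

$$d_j=H\text{ and }C_j\le D\quad\Longrightarrow\quad g_j(H)\ge H-D.\tag{4}$$

**Gates.** Place gate $j$ at level $d_j$. A task meets the gates in the order $N,N-1,\dots$ and *retires* at the gate of its own profile. At any instant, first process the gate arrivals caused by the unit-speed rise, label by label. Then process completions, and finally any offloading and the arrivals that it causes. A task that has not retired is unfinished, so its profile has not been revealed.

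**Two experiments.** In experiment $\mathcal U$, the labels carry the *marks* $1,\dots,N$ in uniformly random order, and the mark is the profile. This is the actual model.

In experiment $\mathcal F_h$, the marks are $h+1,\dots,N$ and $h$ identical stars, again in uniformly random order. Only starred tasks reach gate $h$. For each $j\le h$, the first task to arrive at gate $j$ receives profile $j$ and retires.

The run so constructed is the actual run of the policy on the resulting permutation, because each profile is fixed before it can affect an observation. The $N!/h!$ arrangements of marks yield distinct permutations. Thus every event $E$ satisfies

$$\Pr\nolimits_{\mathcal U}\{E\}\ge\Pr\nolimits_{\mathcal F_h}\{E\}/h!.\tag{5}$$

**Lemma 3.** Place a checkpoint after all gates of index above $v$ and before gate $v$. In $\mathcal F_h$, require $v\ge h$. Condition on the run up to an arrival at the checkpoint, and on the marks of the earlier arrivals. Then the arriving mark is uniform among those of the $v$ marks that have not yet arrived, counted with multiplicity.

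*Proof:* Condition also on the positions of the marks above $v$. The tasks holding the outstanding marks have met no gate of index at most $v$. Permuting their marks therefore changes no retirement, completion or decision so far. All these arrangements remain equally likely. ∎

Write $A_j(z)=j^{-1}\sum_{i\le j}g_i(z)$.

**Lemma 4.** Use timetable I, and let $R\ge1$ and $1\le h\le N$ be integers. Let $M^-$ count the jumps that start below $d_h$. In both $\mathcal U$ and $\mathcal F_h$,

$$\mathbb EA_h(d_h)\le a\,\mathbb EM^-+\frac HR+\frac{HR}{\sqrt h}.$$

The last term can be omitted if $h=N$.

*Proof:* Cut each $[\tau_{k-1},\tau_k)$ into $R$ equal half-open cells. A jump of round $k$ starting in a cell with right endpoint $z$ contributes at most

$$\Delta_k/R+(\tau_k-z)\mathbf 1(z<d_h)\tag{6}$$

to $g_j(d_h)$. Each task jumps at most once per round, so the first terms contribute at most $H/R$ to $A_h(d_h)$.

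Fix a cell with $z<d_h$, and put $v=U(z)\ge h$. Place a checkpoint at $z$, after any gates at that level. Number its $v$ arrivals backwards, so that arrival $r$ occurs with $r$ marks outstanding. Let $f_r$ indicate that this task jumped from the cell. Its value is known at the arrival.

Call a mark *special* if it is a star or is at most $h$. Let $I_r$ indicate that arrival $r$ is special, and put $Z_r=I_1+\dots+I_r$. By Lemma 3, the conditional mean of $I_r$ is $Z_r/r$. Also, $Z_r$ is hypergeometric, with mean $hr/v$ and variance at most $hr/v$. Hence

$$\mathbb E\sum_{r=1}^vf_r\Big(\frac{I_r}h-\frac1v\Big)\le\sum_{r=1}^v\mathbb E\Big(\frac{Z_r}{hr}-\frac1v\Big)^+\le\sum_{r=1}^v\frac1{2\sqrt{hvr}}\le\frac1{\sqrt h}.$$

The left side is zero if $h=N$.

By (1), $\tau_k-z\le\min\{av,\Delta_k\}$. The second terms in (6) for this cell therefore contribute at most $a\,\mathbb E\sum_rf_r+\Delta_k/\sqrt h$ to $\mathbb EA_h(d_h)$. Sum over the cells. ∎

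We now prove Lemma 2. Work in $\mathcal F_h$ with $h=\min\{N,R^4\}$. For $2\le j\le h$, profile $j$ is the first to reach gate $j$. Its gain $g_j(d_j)$ is thus the largest among profiles $1,\dots,j$, and removing it cannot raise the average:

$$A_{j-1}(d_j)\le A_j(d_j).$$

Let $n(z)$ count the profiles among $1,\dots,U(z)$ that cross level $z$ by a jump. Since $U(z)=j$ on $[d_{j+1},d_j)$, telescoping gives

$$g_1(H)\le A_h(d_h)+\int_{d_h}^H\frac{n(z)}{U(z)}\,dz.\tag{7}$$

Split the integral by rounds. Suppose that a round meets $(d_h,H)$ and has none of $d_1,\dots,d_h$ in its interior. It then lies above $d_h$, and $U$ is constant on it. By (1), each of its jumps contributes at most $a$. None of these jumps is counted in $M^-$.

At most $h$ other rounds contribute. Each contributes at most its length above $d_h$, which is at most $ah$ by (1) with $y=\max\{\tau_{k-1},d_h\}$.

There are at most $m$ jumps in total. Lemma 4, (7) and the hypotheses now give

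$$\mathbb Eg_1(H)\le am+\frac{2H}R+ah^2\le am+\frac{3H}R\le H-D-\frac HR.$$

By (4) and Markov's inequality, $\Pr_{\mathcal F_h}\{C_1>D\}\ge1/R$. Apply (5) and average over the randomness of the policy. ∎

## Appendix C: Proof of Theorem 1

We choose the slot length so that the tail bound in Lemma 1 is smaller than the probability that the competitor meets too few vehicles.

**Choice of constants.** Put

$$\kappa=\beta(c-1)>1,\qquad\gamma=\kappa-1-\ln\kappa>0,\qquad I(x)=1-x+x\ln x,$$

with $I(0)=1$. For $0\le x\le1$,

$$\sup_{0<w<1}\{w\kappa+x\ln(1-w)\}=I(x)+\kappa-1-x\ln\kappa\ge I(x)+\gamma.$$

By continuity and compactness, there is a finite set of pairs $(\alpha,w)$, each satisfying the condition of Lemma 1, such that every $x\in[0,1]$ has a pair with $w(\kappa-\alpha x)>I(x)+\gamma/2$. Let $\bar\alpha$ and $\bar B$ be the largest $\alpha$ and $B$ over this set.

Choose $R\ge5$ so large that $\theta=(1-4/R)^{-1}$ satisfies $(\theta-1)(\beta+\bar\alpha)\le\gamma/4$. Every $x\in[0,1]$ then has a pair with

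$$w\big(\beta(c-\theta)-\theta\alpha x\big)\ge I(x)+\gamma/4.\tag{8}$$

All these choices depend only on $(c,\beta)$.

**The competitor.** Put $\mu=\lambda D$ and $P=\Pr\{C^\pi_S>D\}$. Since $P\ge e^{-\mu}$, the theorem is immediate for $\mu\le\bar\alpha R^9/\beta$. Assume that $\mu$ is larger.

Let $m$ be the largest integer in $[0,\lceil\mu\rceil]$ such that every policy, on every fixed set of at most $m$ meetings in $[0,D]$, has $\Pr\{C_S>D\}\ge\delta_R$. The value zero qualifies. Conditioning on the meetings gives

$$P\ge\delta_R\Pr\{\mathrm{Poi}(\mu)\le m\}.$$

If $m=\lceil\mu\rceil$, then $P\ge\delta_R/2$ and we are done. Otherwise $x=m/\mu<1$, and Stirling's bound gives

$$P\ge\delta_R\Pr\{\mathrm{Poi}(\mu)=m\}\ge\frac{\delta_R\,e^{-\mu I(x)}}{e\sqrt{\mu+1}}.\tag{9}$$

**BETA.** Take the pair in (8) for this $x$, and use timetable I with

$$a=\frac{\alpha}{\beta\lambda},\qquad H=\theta\big(D+a(m+1)\big).$$

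Then $a\le D/R^9\le H/R^9$. By the maximality of $m$, some policy on some set of at most $m+1$ meetings has $\Pr\{C_S>D\}<\delta_R$. Lemma 2 therefore forces $e_j\le H$ for every $j\in S$.

Since $\beta\lambda(cD-H)=\beta\mu(c-\theta)-\theta\alpha(m+1)$, Lemma 1 and (8) give

$$\Pr\{C^{\mathrm B,\beta}_S>cD\}\le\bar B\,e^{\theta\bar\alpha}\,e^{-\mu I(x)-\mu\gamma/4}.$$

Divide by (9). The ratio is bounded in terms of $(c,\beta)$ alone, because $\sqrt{\mu+1}\,e^{-\mu\gamma/4}$ is bounded. ∎

## Appendix D: Proof of Theorem 2

Choose $\sigma$ with $(c-1)^+<\sigma<1/\beta$, then $\xi\in(\sigma\beta,1)$, and an integer $J$ with $J(1+\sigma)>c(J+4)$. For an integer $z\to\infty$, put

$$\ell=\lceil\ln z+\ln\ln z\rceil,\qquad N=(J+3)\lceil e^z\rceil,\qquad\lambda=\ell N,\qquad D=J+4.$$

Types lie in $\{0,\dots,J\}$, with $\Pr\{\text{type}\ge j\}=z^{-j}$. A replica of a type-$j$ task has service time $1$ with probability $1-\exp(-z^{-j})$, and $\infty$ otherwise. If $G$ is the index of a task's first successful replica, then for integers $r\ge0$,

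$$\Pr\{G>r\mid\text{type }j\}=\exp(-rz^{-j}).\tag{10}$$

**A staggered policy.** Split the tasks into $J+3$ equal groups. Visit the groups cyclically in time slots of length $1/(J+2)$. On visit $s=0,\dots,J+1$ to a group, offload $\ell z^s$ replicas of each of its unfinished tasks. One time unit separates the end of a visit from the start of the next visit to that group, so all successful outputs return in between. The last slot ends at $D-1$.

If earlier slots had enough vehicles, a task needs visit $s\ge1$ only when $G>\ell z^{s-1}$. Separating the types above, equal to and below $s-1$ gives

$$\Pr\{G>\ell z^{s-1}\}\le z^{-s}+z^{1-s}e^{-\ell}+e^{-\ell z}=(1+o(1))z^{-s}.$$

The demand in each slot is thus bounded by a sum of independent terms, with mean at most $(1+o(1))\ell N/(J+3)$ and variance at most $N\ell^2z^{2J+2}$. The supply is Poisson with mean $\ell N/(J+2)$. By Chebyshev's inequality, some slot runs short with probability $O(z^{2J+2}/N)$.

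If no slot runs short, a late task has $G>\ell z^{J+1}$. Such a task exists with probability at most $Ne^{-\ell z}$. Hence $q^\pi(D)\le N^{-1/2}$ for large $z$.

**BETA.** Put $k_j=\lceil z^j/\ell\rceil$. By (10) and Chebyshev's inequality, with probability tending to one, for all $j\le J$,

$$|\{G\ge k_j\}|\ge(1-o(1))Nz^{-j},\qquad|\{G>\xi z^j\ln z\}|\ge(1-o(1))Nz^{-j-\xi},\tag{11}$$

where the left sides count tasks. Also with probability tending to one, every subinterval of $[0,cD+2]$ of length $t$ contains $\beta\lambda(t+o(1))$ meetings, uniformly. We work on these events.

Let $r(t)$ be the largest replica count at time $t$, with $r(t)=0$ for $t<0$. Let $W(t)$ be the number of unfinished tasks. Then, for $s<t$,

$$W(t)\ge|\{G>r(t-1)\}|,\qquad W(t)\big(r(t)-r(s)-1\big)\le\text{number of meetings in }(s,t].\tag{12}$$

The second inequality holds because BETA gives a task its $r$-th replica only when every unfinished task has at least $r-1$.

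Let $t_j$ be the first time at which $r(t)=k_j$. Suppose that $j<J$ and $t_j\le cD$. Since $\sigma<1$, every task with $G\ge k_j$ is unfinished at $t_j+\sigma$. By (11) and (12),

$$r(t_j+\sigma)\le k_j+1+(\sigma\beta+o(1))\ell z^j\le\xi z^j\ln z.$$

It follows that $W(t_j+1+\sigma)\ge(1-o(1))Nz^{-j-\xi}$. Applying (12) again,

$$r(t_j+1+\sigma)\le k_j+1+3\beta\ell z^{j+\xi}<k_{j+1}$$

for large $z$. Thus $t_{j+1}>t_j+1+\sigma$, and the choice of $J$ gives $t_J>cD$.

Every task with $G\ge k_J$ is therefore unfinished at $cD$. By (11) and $z\le\ln N$, there are at least $N/(2(\ln N)^J)$ such tasks. ∎

## Appendix E: Proof of Theorem 3

**Part 1.** Put $H=3D$. For a positive integer $n$, use timetable II with $a=H/n$, and suppose that $e_1>H$. Fix $M$ meetings in $[0,D]$ and use the construction of Appendix B in experiment $\mathcal U$.

For round $k\le k^*$, place a checkpoint at $\tau_k$, before any gates at that level. It is reached by $v=|\{j:d_j\ge\tau_k\}|$ tasks. Letting $y\uparrow\tau_k$ in (2) gives $\Delta_k\le av$.

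Number the arrivals backwards. Profile $1$ is among the last $r$ arrivals with probability $r/v$. Given this event, let $\phi_r$ be the probability that arrival $r$ jumped in round $k$. By Lemma 3, profile $1$ jumps in round $k$ with probability

$$\psi_k=\sum_{r=1}^v\frac rv\,\phi_r\,\frac1r=\frac1v\sum_{r=1}^v\phi_r.$$

Since $r\ge\phi_1+\dots+\phi_r$, the expected number of jumps in round $k$ is at least

$$\sum_{r=1}^v\frac rv\,\phi_r\ge\frac1{2v}\Big(\sum_{r=1}^v\phi_r\Big)^2=\frac{v\psi_k^2}2\ge\frac{\Delta_k\psi_k^2}{2a}.$$

Hence $\sum_k\Delta_k\psi_k^2\le2aM$. The Cauchy–Schwarz inequality gives $\mathbb Eg_1(H)\le\sum_k\Delta_k\psi_k\le\sqrt{2aHM}$. By (4),

$$\Pr\{C_1\le D\}\le\tfrac32\sqrt{2M/n}.\tag{13}$$

Let $n^*$ be the least positive $n$ whose timetable has $e_j\le H$ for all $j\in S$, with $n^*=\infty$ if there is none. Lemma 1 gives

$$\Pr\{C^{\mathrm B}_S>11D\}\le\Pr\{\mathrm{Poi}(8\lambda D)<n^*\}.$$

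Generate the competitor's meetings in $[0,D]$ from a Poisson process of rate $8\lambda$, keeping each point with probability $1/8$. Condition on there being $n<n^*$ points before thinning. If $n=0$, every task is late. Otherwise $\mathbb EM=n/8$, and some profile in $S$ has $e_j>H$ in the timetable for $n$. By (13) and Jensen's inequality, it finishes by $D$ with probability at most $3/4$. Therefore

$$\Pr\{C^\pi_S>D\}\ge\tfrac14\Pr\{\mathrm{Poi}(8\lambda D)<n^*\},$$

which proves part 1.

**Part 2.** Fix $0<\eta<(c-2)/2$. All $o(1)$ terms below refer to $N\to\infty$ and are uniform over instances, policies, $\lambda$ and $D$.

If $\lambda D\le\eta N$, then $p^\pi(D)\ge1-\eta$, since each finished task needs a vehicle. In that case $p^{\mathrm B}(cD)\le p^\pi(D)+\eta$.

Otherwise use timetable I with $a=(1+\eta)/\lambda$, and put $H=(c-\eta)D$ and $h=U(H)$. Lemma 1, with a sufficiently small $w$, gives $p^{\mathrm B}(cD)\le h/N+o(1)$. If $h\le\eta N$, this is at most $\eta+o(1)$.

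If $h>\eta N$, apply Lemma 4 in $\mathcal U$ with $R=\lceil h^{1/4}\rceil$, and average over the meetings. Here $d_1=\dots=d_h=H$. By (4), the expected fraction of these $h$ profiles that $\pi$ finishes by $D$ is at most $(1+\eta)/(c-1-\eta)+o(1)$. Thus

$$p^{\mathrm B}(cD)\le\frac{c-1-\eta}{c-2-2\eta}\,p^\pi(D)+o(1).$$

Combine the three cases, let $N\to\infty$, and then let $\eta\to0$. ∎

## Appendix F: Proof of Corollary 1

Fix a class $\{n:b_n=b\}$. Condition on the profiles of all tasks outside it. The assignment within the class remains uniform.

Priority BETA starts serving this class once all lower classes have finished or expired. This happens at a stopping time no later than $c\,2^b$, which does not depend on the assignment within the class. From then until $c\,2^{b+1}$, the class is served by BETA with Poisson meetings of rate $\lambda$. This period has length at least $c\,2^b$.

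The restriction of $\pi$ to the class is a policy in the sense of Section II, with vehicles given to other classes counted as unused. Apply (3) with deadline $2^b$ to each profile in the class, and sum:

$$\sum_{n:b_n=b}\Pr\{T_n>c\,2^{b+1}\}\le K\sum_{n:b_n=b}\Pr\{T^\pi_n>2^b\}.$$

Since $D_n\le2^b<2D_n$, summing over the classes proves the corollary. ∎
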